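# Long-run optimal shrinkage for dynamic clustering of multivariate Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the classifier that shrinks each observation towards the center of its previous cluster and assigns the result to the nearest center. Earlier theory showed that a little shrinkage lowers the long-run misclassification rate for two univariate clusters. We determine the globally optimal shrinkage for any fixed configuration of clusters in any dimension, under isotropic Gaussian noise and Markov switching in which every switch has probability of order $p\to0$. With known cluster means and unit noise variance, the smallest long-run error has exact order $\exp\{-(\delta^2/b)\sqrt{2\log(1/p)}\}$. Here $\delta$ is the smallest distance between the means and $b$ is the longest edge of their minimum spanning tree. We also find the leading constant, and we allow for biased centers and for centers estimated with sufficient accuracy. For a class of configurations that includes equidistant means, no time-invariant rule that remembers only the previous label does better by more than a constant factor.

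**Key words:** dynamic clustering, shrinkage, hidden Markov model, minimum spanning tree, finite memory.

**JEL classification:** C33, C38.

## 1 Introduction

We determine how much shrinkage to use when clustering panel data whose units occasionally change cluster, and what error remains at the best choice. The method we analyze is due to Custodio João, Schaumburg, Lucas and Schwaab (2024), henceforth CSLS. Before a unit is reassigned, its observation is moved a fraction $\varepsilon$ of the way towards the center of its previous cluster. Too little shrinkage lets noise trigger spurious switches. Too much keeps wrong labels in place.

CSLS study this trade-off for two univariate clusters with known means and switching probability $p$. Their Proposition 2 gives the best $\varepsilon$ for a single step under Gaussian noise, assuming that the previous label is correct. Their Corollaries 2 and 3 give the long-run error and show that, for symmetric noise and $p<1/2$, it decreases at $\varepsilon=0$. (We use the numbering of their July 2022 version.) These results do not locate the long-run optimum, and they do not cover three or more clusters.

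Our main result, Proposition 3, covers any number of clusters, any dimension, and any fixed configuration of centers. It assumes isotropic Gaussian noise and that every switch has probability of order $p$. It gives the long-run error up to constant factors, uniformly in $\varepsilon$ and $p$. If each cluster mean is strictly closest to its own center, it also gives the optimal $\varepsilon$ and the minimal error as $p\to0$, including the leading constant. Two different distances enter. The closest pair of clusters determines how much is gained from shrinkage, while the longest edge of the minimum spanning tree limits how much shrinkage can be used.

Two further results hold at every level of persistence, for known means and uniform switching. Proposition 1 extends the negative derivative of CSLS to any configuration under spherically symmetric noise. Proposition 2 gives the exact long-run optimum for equidistant Gaussian clusters. It implies that the one-step choice always shrinks too much. At fixed separation, the long-run error of that choice even tends to $1/2$ as $p\to0$.

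Three other lines of work are close to ours. First, the Bayes filter for a slowly switching chain has error of order $p\log(1/p)$; see Khasminskii and Zeitouni (1996). Pambukyan and Nersisyan (2026) obtain sharp results of that order for sliding windows. Kaddouri and Ndaoud (2026) find the online risk for two Gaussian states up to constants. When the squared separation is at least of order $\log(1/p)$, their procedure coincides with the one-step rule of CSLS. At fixed separation, all these methods store more than one label per unit and are much more accurate than shrinkage. Our Proposition 4 shows that this gap is unavoidable for time-invariant rules that store only the label.

Second, our problem is one of inference with finite memory. The idea of changing state only after extreme observations is central to Hellman and Cover (1970). Yakowitz (1974) shows that one state per hypothesis often suffices for multiple testing, and outlines results on tracking changing hypotheses. Monte and Said (2010) study bounded memory in a hidden Markov model. To our knowledge, this literature does not contain the rates or the spanning tree formula obtained here.

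Third, our proofs use tools from the study of metastability. These are the tree formula for stationary distributions (Freidlin and Wentzell, 1998) and a barrier height analogous to the critical depth of Hajek (1988).

Section 2 sets out the model. Section 3 contains the results for the shrinkage classifier. Section 4 compares it with other rules, including the two-pass variant in CSLS, and Section 5 concludes. The proofs are in Appendix A.

## 2 Methodology

### 2.1 The shrinkage classifier

We follow one unit of the panel. Its observations are

$$x_t=\mu_{c_t}+\eta_t\in\mathbb R^D. \tag{1}$$

The membership $c_t\in\{1,\dots,K\}$, $K\ge2$, is a stationary Markov chain with transition matrix $P$ and stationary distribution $\pi$. The errors $\eta_t$ are i.i.d. and independent of the chain.

The classifier uses distinct centers $m_1,\dots,m_K$, with distances $d_{ij}=|m_i-m_j|$ and Voronoi cells $V_j$. We allow $m_k\ne\mu_k$, because the centroids produced by a clustering algorithm need not converge to the cluster means. For $0\le\varepsilon<1$, the *$\varepsilon$-classifier* is

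$$h_t=\arg\min_j\big|(1-\varepsilon)x_t+\varepsilon m_{h_{t-1}}-m_j\big|. \tag{2}$$

For $K=2$ and $D=1$ this is equation (8) of CSLS. Expanding the square gives the equivalent form

$$h_t=\arg\min_j\big\{|x_t-m_j|^2+\theta\,|m_{h_{t-1}}-m_j|^2\big\},\qquad \theta=\frac{\varepsilon}{1-\varepsilon}. \tag{3}$$

We mostly work with $\theta\in[0,\infty)$.

Write $Q^k_{ij}=\mathbb P(h_t=j\mid h_{t-1}=i,\,c_t=k)$. The pair $(c_t,h_t)$ is a Markov chain. Its stationary probabilities $a_k(i)=\mathbb P(c_t=k,h_t=i)$, arranged in row vectors $a_k$, satisfy

$$a_k=\sum_l P_{lk}\,a_lQ^k. \tag{4}$$

The long-run misclassification rate is $R=\sum_k\sum_{i\ne k}a_k(i)$. In the Gaussian models below the joint chain has positive transition probabilities, so $R=\lim_t\mathbb P(h_t\ne c_t)$ for any initial label.

We say that switching is *uniform* if $P=\rho I+(1-\rho)K^{-1}\mathbf 1\mathbf 1'$ with $0<\rho<1$. The chain in CSLS has $K=2$ and $\rho=1-2p$. Our main result allows asymmetric chains.

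**Assumption 1.** *The errors are $\mathrm N(0,I_D)$, and $P=I+p\Gamma$ with $0<p\le1/2$. The matrix $\Gamma$ has zero row sums, strictly positive off-diagonal entries, and $\max_k|\Gamma_{kk}|=1$. The means, the centers and $\Gamma$ do not depend on $p$.*

Errors with covariance $\sigma^2I_D$ are covered by dividing the data, means and centers by $\sigma$. Throughout, $L=\log(1/p)$. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on the means, the centers and $\Gamma$. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$, and $X\sim Y$ if $X/Y\to1$.

### 2.2 Geometry of the clusters

Four numbers summarize the configuration. Let $H^k_j=|\mu_k-m_j|^2$. The smallest classification gap and its weighted multiplicity are

$$g=\min_{k}\min_{j\ne k}\,(H^k_j-H^k_k),\qquad A=\sum_k\pi_k\,\#\{j\ne k:\ H^k_j-H^k_k=g\}.$$

Thus $g>0$ means that each $\mu_k$ is strictly closer to $m_k$ than to any other center.

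Let $b$ be the smallest number for which the graph joining all pairs with $d_{ij}\le b$ is connected. Equivalently, $b$ is the longest edge of a minimum spanning tree of the centers.

A *route* is a path in this graph. Given $k$, a step $(u,v)$ of length exactly $b$ has height $(H^k_u+H^k_v)/4$, and a shorter step has height $-\infty$. Let $B^k(j)$ be the minimum, over routes from $j$ to $k$, of the largest height along the route. Define

$$w=\max_k\max_{j\ne k}\big\{B^k(j)-H^k_j/2\big\}.$$

This number is finite, because some pair cannot be joined by steps shorter than $b$.

## 3 Analytical results

We begin with the effect of a small amount of shrinkage. Let $n(x)$ be the center nearest to $x$, and let $\Psi_k=\mathbb E\,n(\mu_k+\eta_t)$. For an error density $f$, let $W_{kl}$ be the $(D-1)$-dimensional surface integral of $f(x-\mu_k)$ over $V_k\cap V_l$.

**Proposition 1.** *Let $m_k=\mu_k$ for all $k$, and let switching be uniform. Let $f$ be continuous and spherically symmetric, with $f(x)=O((1+|x|)^{-D})$ if $D\ge2$. Then the right derivative of $R$ at zero is*

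$$\frac{\partial R}{\partial\varepsilon}\Big|_{\varepsilon=0}=-\frac{\rho}{K}\sum_{k<l}\frac{W_{kl}}{d_{kl}}\,(\Psi_k-\Psi_l)'(\mu_k-\mu_l). \tag{5}$$

*Every term in the sum is nonnegative. If $f>0$, the derivative is strictly negative.*

For two means at $0$ and $1$ and an error cdf $F$, expression (5) reduces to $-\frac12(1-2p)f(\frac12)(2F(\frac12)-1)$. This is the formula for symmetric noise in Corollary 3 of CSLS.

For equidistant Gaussian clusters, the global optimum can be characterized exactly.

**Proposition 2.** *Let $m_k=\mu_k$ and $d_{kl}=d$ for all $k\ne l$. Let switching be uniform and the errors $\mathrm N(0,I_D)$. Then $R(\theta)$ has a unique minimizer $\theta^*>0$. It is the unique nonnegative solution of*

$$\theta=\frac{2}{d^2}\log\frac{(K-1)\,r}{1-r},\qquad r=\rho\,(1-R(\theta))+\frac{1-\rho}{K}. \tag{6}$$

In our notation, the one-step optimum of CSLS is $\theta_1=2d^{-2}\log((1-p)/p)$. For $K=2$, equation (6) is the same formula with $p$ replaced by $p+(1-2p)R$. The extra term accounts for previous labels that were already wrong, and it cannot be neglected.

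**Corollary 1.** *In Proposition 2, let $K=2$ and $\rho=1-2p$. Then $\theta_1>\theta^*$. Moreover, $R(\theta_1)\to1/2$ as $p\to0$ with $d$ fixed.*

We now turn to the main result, which requires no symmetry. Write $R^*(p)=\inf_{\theta\ge0}R(\theta,p)$ and

$$\theta^\circ=\frac{\sqrt{8L}}{b}-\frac{4w+2g}{b^2}.$$

**Proposition 3.** *Let Assumption 1 hold.*

*(i) Uniformly in $\theta\ge0$ and $0<p\le1/2$,*

$$R(\theta,p)\asymp\min\Big\{1,\ e^{-g\theta/2}+p\,\theta\,e^{b^2\theta^2/8+w\theta}\Big\}. \tag{7}$$

*In particular, $R^*(p)\to0$ as $p\to0$ if and only if $g>0$.*

*(ii) Suppose $g>0$. For small $p$ the infimum is attained. As $p\to0$, every minimizer satisfies $\theta^*=\theta^\circ+o(1)$, and*

$$R^*(p)\sim A\,\exp\Big\{\frac{g\,(2w+g)}{b^2}-\frac gb\sqrt{2\log(1/p)}\Big\}. \tag{8}$$

In (7), the term $e^{-g\theta/2}$ comes from spurious switches. The other term is $p$ times the time needed to recover from a real switch. The two directions of mistuning have very different costs. Choosing $\theta$ below $\theta^\circ$ by a fixed amount loses only a constant factor. Exceeding $\theta^\circ$ by a fixed amount larger than $2g/b^2$ keeps the error bounded away from zero.

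The result is simplest when the centers are the true means. Let $\delta=\min_{i\ne j}d_{ij}$.

**Corollary 2.** *Let Assumption 1 hold with $m_k=\mu_k$ for all $k$. As $p\to0$,*

$$1-\varepsilon^*\sim\frac{b}{\sqrt{8L}},\qquad R^*(p)\asymp\exp\Big\{-\frac{\delta^2}{b}\sqrt{2L}\Big\}.$$

*If all distances equal $d$, then $R^*(p)\sim(K-1)\exp\{d^2/2-d\sqrt{2L}\}$.*

Adding a remote cluster therefore worsens the rate, although that cluster is easy to recognize. It increases $b$, which reduces the shrinkage available for separating the close clusters.

The optimal error can also be attained with estimated centers. Suppose that (2) uses random centers $\hat m_{j,t}$ at time $t$, both for shrinking and for assigning. These may depend on the unit's current observation. We call them *non-anticipating* if, given all memberships, errors, centers and labels before time $t$, the pair $(c_t,\eta_t)$ still has law $P_{c_{t-1},\cdot}\otimes \mathrm N(0,I_D)$.

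**Corollary 3.** *Let Assumption 1 hold with $g>0$, and let the estimated centers be non-anticipating. Suppose that, for some $\zeta_p=o(1/L)$,*

$$\xi_p:=\sup_t\mathbb P\big(\max_j|\hat m_{j,t}-m_j|>\zeta_p\big)=O(p^n)\quad\text{for every }n. \tag{9}$$

*Take $\theta=\theta^\circ-L^{-1/4}$. Then the lower and upper limits, as $T\to\infty$, of $T^{-1}\sum_{t\le T}\mathbb P(h_t\ne c_t)$ both equal $(1+o(1))R^*(p)$ as $p\to0$.*

For example, suppose that an estimator based on $N$ units satisfies a tail bound $C_1e^{-C_2N\zeta^2}$ for small $\zeta$, uniformly in $t$ and $p$. Then (9) holds whenever $N/L^3\to\infty$, by taking $\zeta_p=(NL)^{-1/4}$. Such a tail bound is a hypothesis on the estimator. We do not prove it for any particular clustering algorithm.

## 4 Comparison with other rules

### 4.1 Rules that remember only the label

A *label-only rule* draws $h_t\in\{1,\dots,K\}$ from a distribution that depends only on $(h_{t-1},x_t)$ and does not vary with $t$. It may use $p$ and all other model parameters.

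One such rule uses a separate shrinkage parameter for each pair of clusters. Let $\bar\Phi$ be the standard normal tail function, and set $\gamma=\bar\Phi^{-1}(p)-\delta/2$. From label $i$, call $j\ne i$ *eligible* if

$$|x_t-m_j|^2+\theta_{ij}d_{ij}^2<|x_t-m_i|^2,\qquad \theta_{ij}=2\gamma/d_{ij}.$$

The *pairwise rule* moves to a uniformly chosen eligible label, and stays at $i$ if there is none.

For the lower bound, define

$$\bar b=\min_U\ \max_{i\in U,\,j\notin U}d_{ij},$$

where $U$ ranges over the nonempty proper subsets of the labels.

**Proposition 4.** *Let Assumption 1 hold with $m_k=\mu_k$ for all $k$, and let $p$ be sufficiently small.*

*(i) Every label-only rule, in every stationary distribution, has $R\gtrsim e^{-\bar b\sqrt{2L}}$.*

*(ii) The pairwise rule has $R\lesssim e^{-\delta\sqrt{2L}}$.*

*(iii) If $\bar b=\delta$, the optimal $\varepsilon$-classifier is within a constant factor of the best label-only rule.*

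The condition in (iii) holds for equidistant means, for three equally spaced means on a line, and for the corners of a square. When $b>\delta$, part (ii) improves the exponent from $\delta^2/b$ to $\delta$ without extra memory.

### 4.2 The two-pass variant

Equations (2) and (3) of CSLS implement shrinkage in two passes. The center nearest to the unshrunk $x_t$ is nominated first. The unit moves there only if its shrunk observation is closer to that center than to its previous one. For $K=2$ this agrees with our rule (2). For $K\ge3$ the two rules can behave very differently.

**Proposition 5.** *Let Assumption 1 hold, and suppose that some center lies in the interior of the convex hull of the centers. Then the stationary error of the two-pass rule with these fixed centers is bounded away from zero, uniformly in $\varepsilon$ and $p$.*

This covers every univariate configuration with at least three clusters. By Proposition 3, assigning the shrunk observation to its nearest center removes the problem whenever $g>0$.

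## 5 Conclusion

For Gaussian clusters and rare Markov switching, we have found the asymptotically optimal shrinkage parameter and its long-run error in any dimension and for any number of clusters. The optimal $\varepsilon/(1-\varepsilon)$ grows like $\sqrt{8\log(1/p)}/b$, much more slowly than a one-step calculation suggests.

Two questions remain open. For known means, the best exponent among label-only rules lies between $\delta$ and $\bar b$, and we have determined it only when these coincide. Also, our tuning uses $p$ and the cluster geometry, and we have not analyzed data-driven choices such as the silhouette criterion of CSLS.

## A Proofs of propositions

We write $u_{ij}=(m_j-m_i)/d_{ij}$, and $\mathbb P_k$ for the law of $\mu_k+\eta_t$. We first prove the results that hold at every level of persistence.

**Proof of Proposition 1.** By (3), the classifier selects $k$ from label $i$ on the polyhedron

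$$\{x:\ |x-\mu_k|^2-|x-\mu_l|^2\le\theta(d_{il}^2-d_{ik}^2)\ \text{ for all } l\ne k\}.$$

This is $V_k$ with its $l$-th hyperplane moved outwards by $\theta(d_{il}^2-d_{ik}^2)/(2d_{kl})$. The hyperplanes are distinct at $\theta=0$. By Fubini's theorem and dominated convergence, the probability of the polyhedron is therefore continuously differentiable in the displacements near zero. Its partial derivatives at zero are the $W_{kl}$. Hence

$$\dot Q^k_{ik}:=\frac{\partial Q^k_{ik}}{\partial\theta}\Big|_{\theta=0}=\sum_{l\ne k}\frac{W_{kl}}{2d_{kl}}\big\{2\mu_i'(\mu_k-\mu_l)+|\mu_l|^2-|\mu_k|^2\big\}.$$

Let $M_{ik}(\theta)=\mathbb P(h_{t-1}=i,c_t=k)$ in any stationary distribution. The entries $Q^k_{ij}(0)$ do not depend on $i$, and $\sum_iM_{ik}=1/K$. It follows that

$$R(0)-R(\theta)=\sum_{i,k}M_{ik}(\theta)\{Q^k_{ik}(\theta)-Q^k_{ik}(0)\}.$$

The same two facts, (4), and continuity of $Q^k$ give $M(\theta)\to M(0)$ as $\theta\to0$. Thus $-R'(0)=\sum_{i,k}M_{ik}(0)\dot Q^k_{ik}$.

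Under uniform switching,

$$K\sum_iM_{ik}(0)\,\mu_i=\rho\Psi_k+\frac{1-\rho}{K}\sum_l\Psi_l.$$

Spherical symmetry gives $W_{kl}=W_{lk}$. Adding the terms for $(k,l)$ and $(l,k)$ now yields (5), since $d\theta/d\varepsilon=1$ at zero.

For the sign, add the inequalities $|x-n(x)|^2\le|x-n(y)|^2$ and $|y-n(y)|^2\le|y-n(x)|^2$. This gives $(n(x)-n(y))'(x-y)\ge0$. Taking $x=\mu_k+\eta_t$ and $y=\mu_l+\eta_t$ shows that each term in (5) is nonnegative. For small $|\eta_t|$ the inner product equals $d_{kl}^2$. If $f>0$, its expectation is therefore positive, and at least one $W_{kl}$ is positive too. □

**Proof of Proposition 2.** Every permutation of equidistant means extends to an isometry of $\mathbb R^D$. Hence $Q^k_{kk}=\alpha(\theta)$ and $Q^k_{ik}=\beta(\theta)$, $i\ne k$, do not depend on the indices. Put

$$r(q)=\rho q+(1-\rho)/K,\qquad \Lambda_\theta(q)=r(q)\alpha(\theta)+(1-r(q))\beta(\theta).$$

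If $\mathbb P(h_{t-1}=c_{t-1})=q$, then $\mathbb P(h_{t-1}=c_t)=r(q)$. So $1-R(\theta)$ is the fixed point of the affine map $\Lambda_\theta$, whose slope is at most $\rho$ in absolute value.

Let $q\in[1/K,1]$. The number $\Lambda_\theta(q)$ is the success probability of (3) under a prior that gives mass $r(q)$ to the previous label and splits the rest equally. The Bayes rule for this prior is unique almost everywhere. It is (3) with

$$\theta=\vartheta(q):=\frac2{d^2}\log\frac{(K-1)r(q)}{1-r(q)}.$$

Different values of $\theta$ give rules that differ on a set of positive measure. Thus $\Lambda(q)=\max_\theta\Lambda_\theta(q)$ is attained only at $\vartheta(q)$.

The map $\Lambda$ is a contraction of $[1/K,1]$, so it has a unique fixed point $q^*$. Since $\Lambda(1/K)>1/K$, we have $q^*>1/K$ and $\vartheta(q^*)>0$. For every $\theta$ we have $\Lambda_\theta(q^*)\le q^*$, and hence $1-R(\theta)\le q^*$. Equality holds exactly at $\theta=\vartheta(q^*)$, which therefore minimizes $R$ and solves (6). Conversely, if $\theta\ge0$ solves (6), then $1-R(\theta)$ is a fixed point of $\Lambda$ in $[1/K,1]$, so $\theta=\vartheta(q^*)$. □

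**Proof of Corollary 1.** In (6) we have $1-r=p+(1-2p)R>p$, so $\theta^*<\theta_1$. For $K=2$ the fixed point equation gives

$$R=\frac{(1-p)(1-\alpha)+p(1-\beta)}{2p+(1-2p)(1-\alpha+\beta)},$$

where $1-\alpha=\bar\Phi((\theta+1)d/2)$ and $\beta=\bar\Phi((\theta-1)d/2)$. Since $\theta_1$ is of order $L$, both tails are $o(p)$ at $\theta=\theta_1$. Hence $R(\theta_1)\to1/2$. □

The proof of Proposition 3 uses three lemmas. The first estimates the transition probabilities of the label. The second studies the label while the true cluster is held fixed. The third accounts for switching.

Call a pair $\{i,j\}$ *essential* if there is no path of centers from $i$ to $j$ whose steps are all strictly shorter than $d_{ij}$. Every edge of a spanning tree that minimizes $\sum d_{uv}^2$ is essential, since otherwise it could be exchanged for a shorter edge. For $i\ne j$, put

$$z^k_{ij}=\frac{\theta d_{ij}}2+\frac{H^k_j-H^k_i}{2d_{ij}}.$$

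**Lemma 1.** *Under Assumption 1, as $\theta\to\infty$,*

$$Q^k_{ij}\le(1+o(1))\,\bar\Phi(z^k_{ij})\ \text{ for all } i\ne j,\qquad Q^k_{ij}\sim\bar\Phi(z^k_{ij})\ \text{ for essential pairs.} \tag{A.1}$$

*Proof.* From label $i$, rule (3) prefers $j$ to $i$ exactly when $\eta_t'u_{ij}>z^k_{ij}$. So $Q^k_{ij}\le\bar\Phi(z^k_{ij})$.

Let $\{i,j\}$ be essential, with midpoint $\bar m$. Suppose a third center satisfied $|m_l-\bar m|\le d_{ij}/2$. Then

$$d_{il}^2+d_{lj}^2=2|m_l-\bar m|^2+d_{ij}^2/2\le d_{ij}^2,$$

and the path $i,l,j$ would have strictly shorter steps. Every third center is therefore strictly farther from $\bar m$ than $m_j$ is.

The midpoint is the unique point of the half-space $\{y:|y-m_j|\le|y-m_i|\}$ nearest to $m_i$. Hence there is a $\lambda>0$ such that every $y$ in this half-space with $|y-m_i|\le d_{ij}/2+\lambda$ satisfies

$$|y-m_l|\ge|y-m_j|+\lambda\qquad\text{for all } l\ne i,j. \tag{A.2}$$

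The shrunk observation is $y=m_i+(x_t-m_i)/(1+\theta)$. If $j$ is preferred to $i$ but is not selected, then $|x_t-m_i|>(1+\theta)(d_{ij}/2+\lambda)$. This event has probability at most

$$\exp\{-\theta^2(d_{ij}/2+\lambda)^2/2+O(\theta)\}=o(\bar\Phi(z^k_{ij})).\qquad\square$$

Consider now the chain with transition matrix $Q^k$ and stationary distribution $\nu^k$. Let $T_j\ge0$ be the hitting time of $j$. For $j\ne k$, let $G^k(j)$ be the expected number of visits to $j$ before $T_k$, starting from $j$ and counting time zero. Define

$$\tau=\max_{k,i}\mathbb E^k_iT_k,\qquad G=\max_{k}\max_{j\ne k}G^k(j),\qquad s_k=1-\nu^k(k),\qquad S=\sum_k\pi_ks_k.$$

Splitting $T_k$ into visits to the individual states gives $G\le\tau\le KG$.

We use two standard facts about a finite irreducible chain with matrix $Q$ and stationary distribution $\nu$.

* *Tree formula* (Freidlin and Wentzell, 1998, Chapter 6). The probability $\nu(j)$ is proportional to the sum, over all spanning trees, of $\prod Q_{uv}$. The product runs over the edges $u\to v$ of the tree, directed towards $j$.
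* *Occupation identity* (Aldous and Fill, 2002, Chapter 2). Stop the chain at a stopping time with finite mean $\kappa$ at which it is back in its initial state. Then the expected number of earlier visits to $u$ is $\nu(u)\kappa$. Consequently, the expected number of transitions $u\to v$ is $\nu(u)Q_{uv}\kappa$.

**Lemma 2.** *Let $Q^1,\dots,Q^K$ be any stochastic matrices, indexed by $\theta$, that satisfy (A.1). They are irreducible for large $\theta$. As $\theta\to\infty$,*

$$\frac{\nu^k(j)}{\nu^k(k)}\sim e^{-\theta(H^k_j-H^k_k)/2},\qquad G\asymp\tau\asymp\bar\tau(\theta):=\theta\,e^{b^2\theta^2/8+w\theta}.$$

*Consequently $S\asymp\min\{1,e^{-g\theta/2}\}$, and $S\sim Ae^{-g\theta/2}$ if $g>0$.*

*Proof.* The essential pairs contain a spanning tree, which gives irreducibility. Fix $k$ and drop it from the superscripts.

*Stationary distribution.* From $\bar\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$ we obtain $\bar\Phi(z_{uv})\sim C_{uv}\,e^{\theta H_u/2}$, where

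$$C_{uv}=C_{vu}=\frac{\sqrt{2/\pi}}{\theta d_{uv}}\exp\Big\{-\frac{\theta^2d_{uv}^2}{8}-\frac{\theta(H_u+H_v)}4-\frac{(H_u-H_v)^2}{8d_{uv}^2}\Big\}.$$

In the tree formula, a tree has weight at most $\exp\{-\theta^2\sum d_{uv}^2/8+O(\theta)\}$. A tree that minimizes $\sum d_{uv}^2$ has only essential edges, so its weight has exactly this form. All other trees are therefore negligible.

In a tree directed towards $j$, each vertex other than $j$ has exactly one outgoing edge. The weight of a minimizing tree $\mathcal T$ is thus

$$(1+o(1))\,e^{-\theta H_j/2}\prod_{u}e^{\theta H_u/2}\prod_{\{u,v\}\in\mathcal T}C_{uv}.$$

The two products do not depend on $j$. Hence $\nu(j)\sim e^{-\theta H_j/2}/Z$, where $Z=\sum_ue^{-\theta H_u/2}$. This proves the first claim and the claims about $S$. It also shows that the flows $F_{uv}=\nu(u)Q_{uv}$ satisfy

$$F_{uv}\lesssim C_{uv}/Z\ \text{ for all } u\ne v,\qquad F_{uv}\asymp C_{uv}/Z\ \text{ for essential pairs.} \tag{A.3}$$

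*Commute times.* Let $\kappa(u,v)=\mathbb E_uT_v+\mathbb E_vT_u$, which satisfies the triangle inequality. We apply the occupation identity to round trips. In a round trip from $j$ to $k$ and back, all visits to $j$ before the end precede $T_k$. Such a trip leaves every set $U$ with $j\in U$ and $k\notin U$ at least once. A round trip from $u$ to $v$ and back contains at most one transition $u\to v$. These three observations give

$$G^k(j)=\nu(j)\kappa(j,k),\qquad \kappa(j,k)\ge\Big(\sum_{u\in U,\,v\notin U}F_{uv}\Big)^{-1},\qquad \kappa(u,v)\le\frac1{F_{uv}}. \tag{A.4}$$

*Upper bound on $G$.* Take a route from $j$ to $k$ that attains $B^k(j)$. Repeatedly replace each non-essential step by a path of strictly shorter steps. This process ends, since there are finitely many distances, and it creates no new step of length $b$. Summing the last bound in (A.4) along the resulting route and using (A.3), we get

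$$G^k(j)\lesssim\sum_{(u,v)}\theta\exp\Big\{\frac{\theta^2d_{uv}^2}8+\theta\Big(\frac{H_u+H_v}4-\frac{H_j}2\Big)\Big\}.$$

A step of length $b$ contributes at most $\bar\tau(\theta)$, by the definition of $w$. A shorter step contributes $o(\bar\tau(\theta))$. So $G\lesssim\bar\tau(\theta)$.

*Lower bound on $G$.* Let $(j,k)$ attain $w$. Let $U$ consist of $j$ and all labels reachable from $j$ by routes whose steps have height strictly below $B^k(j)$. Then $k\notin U$. If $u\in U$ and $v\notin U$, then either $d_{uv}>b$, or $d_{uv}=b$ and $(H_u+H_v)/4\ge B^k(j)$. By (A.3),

$$\sum_{u\in U,\,v\notin U}F_{uv}\lesssim(Z\theta)^{-1}e^{-b^2\theta^2/8-\theta B^k(j)}.$$

The first two relations in (A.4) now give $G^k(j)\gtrsim\bar\tau(\theta)$. □

**Lemma 3.** *Let $P$ be as in Assumption 1. Let $Q^1,\dots,Q^K$ be any irreducible stochastic matrices, and let the probabilities $a_k(i)$ solve (4). Then*

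$$\frac{(1-p)S}{1+p\tau}\le R\le S+p\tau. \tag{A.5}$$

*If $G\ge2$, then also $R\gtrsim\min\{1,pG\}$.*

*Proof.* Define the column vector $\psi^k(i)=\nu^k(k)\,\mathbb E^k_iT_k$, whose entries lie in $[0,\tau]$. The mean return time to $k$ is $1/\nu^k(k)$, so $(Q^k\psi^k)(k)=s_k$. Together with first-step analysis for $i\ne k$, this gives

$$(\psi^k-Q^k\psi^k)(i)=\mathbb 1\{i\ne k\}-s_k.$$

By (4), $a_k(I-Q^k)=p\sum_l\Gamma_{lk}a_lQ^k$. Multiplying by $\psi^k$ and summing over $k$ gives the identity

$$R-S=p\sum_{k,l}\Gamma_{lk}\,a_lQ^k\psi^k.$$

The terms with $l\ne k$ are nonnegative, and together they contribute at most $p\tau$. The terms with $l=k$ are nonpositive. Their total absolute contribution is at most

$$p\sum_k\Big(a_k(k)s_k+\tau\sum_{i\ne k}a_k(i)\Big)\le p(S+\tau R).$$

This proves (A.5).

For the last claim, let $(j,k)$ attain $G$. Under $Q^k$ started at $j$, the number of visits to $j$ before $T_k$ is geometric on $\{1,2,\dots\}$ with mean $G$. It is at most $T_k$, so $T_k>n$ has probability at least $(1-1/G)^n$.

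In the stationary joint chain, consider for $n\ge1$ the events

$$\{c_{t-n}=h_{t-n}=j,\ \text{ and } c_s=k\ne h_s \text{ for } t-n<s\le t\}.$$

They are disjoint, and each implies $h_t\ne c_t$. Since $a_j(j)\ge\pi_j-R$ and $P_{kk}\ge1-p$, either $R\ge\pi_j/2$ or

$$R\ge\frac{\pi_j}2\,p\,\Gamma_{jk}\sum_{n\ge1}(1-p)^{n-1}(1-1/G)^n\ge\frac{\pi_j\Gamma_{jk}}{4}\cdot\frac{p}{p+1/G}.$$

Both cases give the claim. □

**Proof of Proposition 3.** (i) For $\theta$ in a bounded interval, all $Q^k_{ij}$ are bounded away from zero, so both sides of (7) are of order one. For large $\theta$, Lemmas 1 and 2 apply and $G\ge2$. The upper bound in (7) follows from (A.5). For the lower bound, Lemma 3 gives $R\gtrsim1$ if $p\tau\ge1$. If $p\tau<1$, it gives both $R\ge S/4$ and $R\gtrsim p\tau$. This proves (7).

If $g\le0$, the right side of (7) equals one. If $g>0$, letting first $p\to0$ and then $\theta\to\infty$ shows that $R^*(p)\to0$.

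(ii) Completing the square gives, uniformly for bounded $y$,

$$\log\frac{p\,\bar\tau(\theta^\circ+y)}{e^{-g(\theta^\circ+y)/2}}=y\,b\sqrt{L/2}+O(\log L). \tag{A.6}$$

For fixed $y<0$ the right side tends to $-\infty$. By (A.5) and Lemma 2, $R(\theta^\circ+y,p)\sim Ae^{-g(\theta^\circ+y)/2}$. Letting $y\uparrow0$ gives

$$R^*(p)\le(1+o(1))\,Ae^{-g\theta^\circ/2}. \tag{A.7}$$

For fixed $y>0$ the right side of (A.6) tends to $+\infty$. Since $\bar\tau$ is eventually increasing, part (i) gives

$$e^{g\theta^\circ/2}\inf_{\theta\ge\theta^\circ+y}R(\theta,p)\to\infty.$$

The function $R$ is continuous in $\theta$. A minimizer therefore exists for small $p$, and every minimizer satisfies $\theta^*\le\theta^\circ+o(1)$.

Because $R^*(p)\to0$, part (i) forces $\theta^*\to\infty$ and $p\bar\tau(\theta^*)\to0$. The lower bound in (A.5) then gives

$$R^*(p)\ge(1-o(1))Ae^{-g\theta^*/2}\ge(1-o(1))Ae^{-g\theta^\circ/2}.$$

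Comparison with (A.7) shows that $\theta^*=\theta^\circ+o(1)$ and $R^*(p)\sim Ae^{-g\theta^\circ/2}$, which is (8). □

**Proof of Corollary 2.** Here $g=\delta^2$ and $1-\varepsilon^*=1/(1+\theta^*)$, which gives the first two claims. If all distances equal $d$, then $b=d$, $A=K-1$ and $B^k(j)=d^2/4$. So $w=-d^2/4$, and (8) gives the last claim. □

**Proof of Corollary 3.** We show that the time-averaged transition probabilities satisfy (A.1). Call a configuration admissible if each of its centers is within $\zeta_p$ of the corresponding $m_j$. Let $E^-_{ij}$ be the set of observations that lead from label $i$ to label $j$ for every admissible configuration. Let $E^+_{ij}$ be the set that does so for at least one.

For a large constant $C$, the event $|x_t|>C\theta$ has negligible probability compared with every $\bar\Phi(z^k_{ij})$. Outside this event, an admissible configuration changes the threshold in the comparison $\eta_t'u_{ij}>z^k_{ij}$ by $O(\theta\zeta_p)$. Since $\theta^2\zeta_p\to0$, the normal tail changes by a factor $1+o(1)$. The shrunk observation moves by at most $\zeta_p$, so the margin in (A.2) still excludes third centers for essential pairs. Hence

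$$\mathbb P_k(E^+_{ij})\le(1+o(1))\bar\Phi(z^k_{ij})\ \text{ for } i\ne j,\qquad \mathbb P_k(E^-_{ij})\sim\bar\Phi(z^k_{ij})\ \text{ for essential pairs.}$$

For all $i$ and $j$, the set $E^-_{ij}$ contains the observations whose unperturbed shrunk value lies in a small fixed ball around $m_j$. Since $\theta^2\asymp L$, it follows that $\mathbb P_k(E^-_{ij})\ge p^{C'}$ for some constant $C'$.

Fix $p$, and take any sequence of horizons along which the time averages of $\mathbb P(h_{t-1}=i,c_t=k,h_t=j)$ converge, say to $J^k_{ij}$. Put $M_{ik}=\sum_jJ^k_{ij}$ and $a_k(j)=\sum_iJ^k_{ij}$. Non-anticipation gives $M_{ik}=\sum_lP_{lk}a_l(i)$ and

$$M_{ik}\,\mathbb P_k(E^-_{ij})-\xi_p\le J^k_{ij}\le M_{ik}\,\mathbb P_k(E^+_{ij})+\xi_p.$$

Summing the lower bound over $i$ gives $a_k(j)\ge\pi_kp^{C'}-\xi_p$. Thus $M_{ik}\ge a_k(i)/2\gtrsim p^{C'}$ for small $p$. By (9), $\xi_p/M_{ik}$ is smaller than every power of $p$, whereas each $\bar\Phi(z^k_{ij})$ exceeds a fixed power of $p$.

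The stochastic matrices $\bar Q^k_{ij}=J^k_{ij}/M_{ik}$ therefore satisfy (A.1), uniformly over the choice of horizons. The vectors $a_k$ solve (4) for these matrices. By (A.6) with $y=-L^{-1/4}$, we have $p\bar\tau(\theta)=o(e^{-g\theta/2})$. Lemmas 2 and 3 show that the limiting average error is $(1+o(1))Ae^{-g\theta/2}=(1+o(1))R^*(p)$. □

It remains to prove the two results of Section 4.

**Proof of Proposition 4.** (i) Let $U$ attain $\bar b$. Let $e_i$ be the probability, when the label and the true cluster both equal $i$, that the rule moves to the other side of the partition $(U,U^c)$. Let $j$ maximize $e_j$, and put $q=p+e_j$. After exchanging the sides if necessary, $j\in U$. Put $z=\sqrt{2L}$ and take $p$ small enough that $z\ge\bar b$.

Fix $i\notin U$ and $k\in U$, and write $d=d_{ik}\le\bar b$ and $Y=(x-\mu_i)'u_{ik}$. On $\{Y\le z\}$ the likelihood ratio $d\mathbb P_k/d\mathbb P_i$ is at most $e^{dz-d^2/2}$. Also

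$$\mathbb P_k(Y>z)=\bar\Phi(z-d)\le e^{-(z-d)^2/2}=p\,e^{dz-d^2/2}.$$

So, when the true cluster is $k$, the rule moves from $i$ into $U$ with probability at most $(e_i+p)e^{dz}\le qe^{\bar bz}$.

In stationarity, the flows out of and into the set $\{c_t\in U,\,h_t\in U\}$ are equal. The outflow is at least

$$a_j(j)\Big(p\sum_{l\notin U}\Gamma_{jl}+\frac{e_j}{2}\Big)\gtrsim a_j(j)\,q.$$

We have $\mathbb P(h_{t-1}\notin U,c_t\in U)\le R+p$, so the inflow with $h_{t-1}\notin U$ is at most $(R+p)qe^{\bar bz}$. The remaining inflow requires an error at time $t-1$ followed by a switch, so it is at most $Rp\le Rq$. Dividing by $q$ gives

$$\pi_j-R\le a_j(j)\lesssim(R+p)e^{\bar bz}.$$

Since $pe^{\bar bz}\to0$, we conclude that $R\gtrsim e^{-\bar bz}$.

(ii) Put $z_p=\bar\Phi^{-1}(p)=\sqrt{2L}+o(1)$. Label $j$ is eligible from $i$ exactly when $(x_t-\mu_i)'u_{ij}>d_{ij}/2+\gamma$. Suppose the true cluster is $k$. From label $k$, each other label is eligible with probability at most $\bar\Phi(\gamma+\delta/2)=p$. From any other label, $k$ is eligible with probability at least $\bar\Phi(z_p-\delta)$.

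The stationary flow from correct to incorrect labels is therefore at most $p+(K-1)p=Kp$. The reverse flow is at least $R\,\bar\Phi(z_p-\delta)/(2K)$. Hence

$$R\le2K^2\,\frac{\bar\Phi(z_p)}{\bar\Phi(z_p-\delta)}\le2K^2e^{\delta^2/2-\delta z_p}\lesssim e^{-\delta\sqrt{2L}}.$$

(iii) If $\bar b=\delta$, all distances across some partition equal $\delta$. These pairs form a connected graph on the labels, so $b=\delta$. The claim follows from (i) and Corollary 2. □

**Proof of Proposition 5.** The two-pass rule moves from $i$ to $j\ne i$ when $x_t\in V_j$ and $(x_t-m_i)'u_{ij}>(1+\theta)d_{ij}/2$.

We first show that every label $i$ can be left. Let $m_l$ be a center farthest from $m_i$. Then $(m_l-m_i)'(m_l-m_u)\ge0$ for all $u$, so the ray $\{m_l+s(m_l-m_i):s\ge0\}$ lies in the interior of $V_l$. Far enough along this ray the switching condition holds. The probability of leaving $i$ is therefore positive under every true cluster, and it is bounded away from zero for bounded $\theta$.

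Now let $m_j$ lie in the interior of the convex hull. Then $V_j$ is bounded, so there is a $\bar\theta$ such that label $j$ cannot be entered when $\theta>\bar\theta$. For such $\theta$, label $j$ has stationary probability zero, and $R\ge\pi_j$.

For $\theta\le\bar\theta$, a label equal to $c_t$ is left with probability bounded away from zero. A label $i\ne c_t$ is kept whenever $x_t$ lies in the interior of $V_i$, which also has probability bounded away from zero. Thus $R\gtrsim1$ in this case as well. □
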